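# THE COST OF SWITCHING OFF LOW-WEIGHT NODES IN D-OPTIMUM SENSOR SCHEDULING

Claude

*Autonomous unpublished manuscript*

The multiplicative algorithm for D-optimum scheduling of $N$ sensors over $K$ time stages is often run with a shortcut: a node whose weight falls below a fixed threshold $\delta$ is switched off for good. This paper determines how much estimation accuracy the shortcut can cost. We study the synchronous iteration started from uniform weights, with $m\ge2$ unknown parameters, $N\ge\max\{m,5\}$ and $\delta\le N^{-1}(2mK)^{-3}$. The answer is governed by the ratio $w=\ln N/\ln(1/(N\delta))$. The limiting D-efficiency is always at least $\exp(-C\min\{mw^2,w,\sqrt w\})$, where $C$ is an absolute constant. For $w\le m^2$ and every $K$, this exponent is attained up to an absolute constant factor, so the worst case has three distinct regimes. In particular, in a sufficiently large network, any threshold $N^{-1-\alpha}$ with $\alpha>0$ guarantees a positive efficiency that depends on $\alpha$ alone. The threshold $1/N$, by contrast, can make the information matrix singular in one step.

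**Keywords:** sensor network, experimental design, sensor scheduling, multiplicative algorithm, node removal, D-efficiency.

## 1. Introduction

When a sensor network is used to identify a distributed parameter system, only a few of its nodes are usually worth activating at any given time. A standard way to find them is to divide the observation horizon into stages and to assign a weight to every node at every stage. The weights are then chosen to maximize the determinant of the Fisher information matrix (FIM) (Uciński, 2004; Patan and Kowalów, 2018).

The multiplicative algorithm of Silvey *et al.* (1978) suits this task, because each node only has to rescale its own weight. Its monotonicity is classical (Pázman, 1986; Yu, 2010), and versions for products of simplices were studied by Harman (2014). For a single stage, its error in the normalized log-determinant after $r$ iterations is of order at most $(\ln N)/r$ (Cohen *et al.*, 2019; Zhao, 2022; Chu and Li, 2026).

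The iteration never produces a zero weight, so a separate rule is needed to release useless nodes. Rigorous rules were given by Pronzato (2003), Harman and Pronzato (2007) and Harman (2014), and for other criteria by Sagnol and Pronzato (2023). They never discard an optimal support point, but they need a quantity maximized over all candidates. Patan and Kowalów (2018, Section 4.3) note that in practice one simply deletes nodes whose weights are small, and they suggest the level $1/N$. Their reason is that such a weight is unlikely to recover. The test is attractive in a network because it needs no communication at all.

A deletion is irreversible, however, and wrongly placed zeros are a recognized danger of multiplicative updates (Chi and Kolda, 2012). The convergence bounds above do not apply once a support point has been lost. To our knowledge, no efficiency guarantee has been available for deletion by weight. This leads to the question addressed here: *how inefficient can the final schedule be, as a function of the threshold?*

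The main contribution is an answer with matching upper and lower bounds. Let $\delta$ be the threshold, let $m$ be the number of parameters, and put $w=\ln N/\ln(1/(N\delta))$. Assume that $m\ge2$, $N\ge\max\{m,5\}$ and $\delta\le N^{-1}(2mK)^{-3}$. For the synchronous iteration with a uniform start, the worst-case value of $-\ln(\text{D-efficiency})$ has order

$$
mw^2\ \ \text{for } w\le 1/m,\qquad w\ \ \text{for } 1/m\le w\le1,\qquad \sqrt w\ \ \text{for } 1\le w\le m^2 .
$$

For $w>m^2$ we prove only that it lies between constant multiples of $m$ and $\sqrt w$.

In the first regime, support points survive until the design is nearly optimal. In the other two they can be lost early, and the nodes that replace them can be lost in their turn. Two new tools handle such chains. One is a backward comparison which bounds their total cost independently of the dimension. The other is a construction in which a long chain actually occurs. The auxiliary facts we use are adapted from earlier work: the averaging inequality of Cohen *et al.* (2019) and Zhao (2022), and the telescoping of logarithms of weights that goes back to Csiszár and Tusnády (1984).

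Section 2 states the problem, and Section 3 gives the main result. Section 4 presents the upper bounds and Section 5 the worst-case examples. Open issues are discussed in Section 6. The longer proofs are in the Appendix.

**Notation.** We write $\mathbb S^m_+$ for the non-negative definite $m\times m$ matrices and $\succeq$ for the Loewner order. The identity matrix of order $d$ is $I_d$, the first unit vector is $e_1$, and $\Psi(M)=\ln\det M$.

## 2. Measurement scheduling with node removal

Consider nodes $x^1,\dots,x^N$ and a partition $T_1,\dots,T_K$ of the observation interval $[0,t_f]$. Let $G(x,t)$ be the Jacobi matrix of the system output with respect to the $m$ parameters. The information supplied by node $j$ at stage $k$ is

$$
\Upsilon_{kj}=\frac1{t_f}\int_{T_k}G^{\mathsf T}(x^j,t)G(x^j,t)\,\mathrm dt\in\mathbb S^m_+ .
$$

We treat these matrices as arbitrary data, assuming only that they are non-zero and that their sum is positive definite. A design is a stochastic $K\times N$ matrix $P=[p_{kj}]$, and its FIM is $M(P)=\sum_{k,j}p_{kj}\Upsilon_{kj}$.

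Let $M^\star$ be the FIM that maximizes $\Psi$. By the equivalence theorem (Patan and Kowalów, 2018, Theorem 1), there are numbers $\varsigma_k^\star>0$ with

$$
\sum_k\varsigma_k^\star=m,\qquad \operatorname{trace}\big[(M^\star)^{-1}\Upsilon_{kj}\big]\le\varsigma_k^\star , \tag{1}
$$

and equality holds on the support of any optimal design. The same is true for the problem restricted to a set of pairs $(k,j)$, provided that the set meets every stage and its matrices have a positive definite sum. If $Q$ is the optimal FIM of a restricted problem, we denote the corresponding numbers by $\varsigma_k^Q$.

Fix a threshold $0<\delta\le1/N$ and start from $p_{kj}^{(0)}=1/N$. For $r=0,1,\dots$, set

$$
M_r=\sum_{k,j}p^{(r)}_{kj}\Upsilon_{kj},\qquad
\phi_{kj}^{(r)}=\operatorname{trace}\big[M_r^{-1}\Upsilon_{kj}\big],\qquad
\varsigma_k^{(r)}=\sum_jp_{kj}^{(r)}\phi_{kj}^{(r)},
$$

and update the weights by

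$$
\tilde p_{kj}^{(r+1)}=p_{kj}^{(r)}\frac{\phi_{kj}^{(r)}}{\varsigma_k^{(r)}},\qquad
p_{kj}^{(r+1)}=\begin{cases}\tilde p_{kj}^{(r+1)}&\text{if }\tilde p_{kj}^{(r+1)}\ge\delta,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{2}
$$

We call $\tilde p_{kj}^{(r+1)}$ the *tentative weight*. A pair $(k,j)$ is *active* as long as its weight is positive.

Note that $\sum_k\varsigma_k^{(r)}=m$, and that the tentative weights of each stage sum to one. Hence every stage keeps an active pair. No renormalization is performed after a removal, since the next step restores the sums. The quantities $M_r$ and $\varsigma_k^{(r)}$ are assumed to be computed exactly.

There are finitely many removals, and $\Psi(M_r)$ is non-decreasing after the last one (see Lemma A1). We can therefore define the *loss*

$$
\ell=\frac1m\Big(\Psi(M^\star)-\lim_{r\to\infty}\Psi(M_r)\Big),
$$

with $\ell=\infty$ if some $M_r$ is singular. The limiting D-efficiency is $e^{-\ell}$.

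**Problem 1.** Given $m$, $K$, $N$ and $\delta$, determine the supremum $\ell_{\max}$ of $\ell$ over all data $\Upsilon_{kj}$.

## 3. Worst-case loss of efficiency

Define

$$
L=\ln\frac1{N\delta},\qquad w=\frac{\ln N}{L}.
$$

Thus $L$ measures how far a weight must fall from its initial value to be removed, while $\ln N$ bounds how far it can rise. Except in Section 5.1, we assume that

$$
m\ge2,\qquad N\ge\max\{m,5\},\qquad L\ge3\ln(2mK). \tag{3}
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under (3),*

$$
c\,\min\{mw^2,\;w,\;\sqrt w,\;m\}\ \le\ \ell_{\max}\ \le\ C\,\min\{mw^2,\;w,\;\sqrt w\}.
$$

*In particular, the two bounds agree up to a constant factor whenever $w\le m^2$.*

The proof is assembled at the end of Section 5. Inverting the bounds gives a rule for choosing the threshold.

**Corollary 1.** *There are absolute constants $c',C',\varepsilon_0>0$ with the following property. Assume (3), let $0<\varepsilon\le\varepsilon_0$, and put*

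$$
L_\varepsilon=\min\big\{1/\varepsilon,\ \sqrt{m/\varepsilon}\big\}\,\ln N .
$$

*Efficiency at least $e^{-\varepsilon}$ is guaranteed for all data if $L\ge C'L_\varepsilon$, and only if $L\ge c'L_\varepsilon$.*

*Proof.* For $\varepsilon_0<c$, the inequality $\ell_{\max}\le\varepsilon$ forces $w<1$. For $w\le1$, the loss $\ell_{\max}$ has the order of $\min\{w,mw^2\}$. This minimum is at most $\varepsilon$ exactly when $w\le\max\{\varepsilon,\sqrt{\varepsilon/m}\}$. ∎

**Remark 1.** For $\delta=N^{-1-\alpha}$ we have $w=1/\alpha$. If $N$ is large enough for (3) to hold, the efficiency is at least $\exp(-C\min\{\alpha^{-1},\alpha^{-1/2}\})$, whatever the number of parameters and stages. On the other hand, the worst-case loss does not tend to zero as $N\to\infty$, however large the fixed exponent $\alpha$ is.

**Remark 2.** Some lower bound on $L$ is necessary. Section 5.1 shows that $\ell_{\max}=\infty$ as soon as $\delta>1/(m(N-1))$.

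## 4. Guarantees for the reduced network

Put $\varrho=2mKe^{-L}$. This term accounts for the small amounts of weight discarded at the moments of removal.

**Theorem 2.** *Assume (3). For all data:*

*(i) $\ell\le\ln13+33\sqrt w+\varrho$;*

*(ii) if $1/(32m)\le w\le1/12$, then $\ell\le700\,w+\varrho$;*

*(iii) if $w\le1/(32m)$, then $\ell\le32\,mw^2+\varrho$.*

*Proof.* See Appendix A1. ∎

The argument has two parts. After $R$ iterations, the algorithm has come within about $(\ln N)/R$ of the best design $Q$ on the pairs that are still active. It remains to compare $Q$ with $M^\star$.

A pair is removed only after its sensitivity has been small on average. Its information is therefore already contained in the average of the matrices $M_s$ over its last iterations. The difficulty is that those matrices consist partly of pairs which are removed later.

We resolve this by working backwards. Starting from $Q$, we add multiples of $M_{R-1},M_{R-2},\dots,M_0$ one at a time. Each new matrix is controlled by those already added, so the determinant grows slowly. The final matrix controls every pair, and hence also $M^\star$. In part (i) this comparison costs $O(1+R/L)$, and balancing it against $(\ln N)/R$ produces the square root.

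## 5. Worst-case examples

It suffices to construct examples with $K=1$. Indeed, using the matrices $\Upsilon_j/K$ at each of $K$ stages changes neither the weights nor the loss. For $K=1$ we have $\varsigma^{(r)}=m$. Nodes with the same matrix always have equal weights and are removed together.

**5.1. Scenario 1: A cluster is lost at once.** Let $m\ge2$ and $N\ge3$. Give $N-1$ nodes the matrix $e_1e_1^{\mathsf T}$, and give one node the matrix $I_m-e_1e_1^{\mathsf T}$. After one step, each node of the cluster has tentative weight $1/(m(N-1))$. Any larger threshold, in particular $\delta=1/N$, removes the whole cluster and leaves a singular FIM.

**5.2. Scenario 2: One useful node is hidden.** Put

$$
\gamma=1+\frac1w,\qquad a=\frac1{5\gamma},\qquad d=\lceil am\rceil,\qquad \mu=\frac md ,
$$

so that $\delta=N^{-\gamma}$. For $v\in[0,1]$, define

$$
A(v)=\operatorname{diag}\big((1+(\mu-1)v)I_d,\ (1-v)I_{m-d}\big),\qquad
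\beta(v)=\frac{(\mu-1)v}{1+(\mu-2)v}.
$$

For $d=1$, matrices of this form underlie the sharpness example of Harman and Pronzato (2007).

Give $N-2$ nodes the matrix $A(a)$ and one node the matrix $I_m$. Give the last node the matrix $(1+\eta)A(1)$, where $\eta=\beta(a)/4$. The large cluster is useless, but it fades slowly. Until it does, it makes the last node look redundant.

**Proposition 1.** *Under (3), these data give $\ell\ge10^{-5}\min\{m,\gamma\}/\gamma^2$.*

*Proof.* See Appendix A2. ∎

**5.3. Scenario 3: A chain of removals.** Put

$$
J=\big\lfloor10^{-9}\min\{m,\sqrt w\}\big\rfloor,\qquad d=\lfloor m/1000\rfloor,\qquad
a=1+10^{-4},\qquad b=10^5,\qquad H=2\lceil10^5L\rceil ,
$$

and suppose that $J\ge1$. Split the $m$ coordinates into three blocks $U,V_0,V_1$ of size $d$, single coordinates $E_0,\dots,E_J$, and a remaining block $W$ of size $d_W\ge0.99m$.

All matrices are diagonal and constant on each block. We call this constant the *level*. There are *suppliers* $S_0,\dots,S_J$ and *clocks* $C_0,\dots,C_J$, with the following levels.

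| Type | $U$ | $V_i$ | $E_i$ | $W$ |
|---|---|---|---|---|
| $S_n$ | $a^{-n}$ | $1$ if $i\equiv n \pmod 2$, else $0$ | $4m$ if $i=n$, else $0$ | $0$ |
| $C_n$ | $0$ | $1$ if $i\equiv n \pmod 2$, else $4$ | $b$ if $i<n$, else $1$ | $b^n$ |

The numbers $N_n$ of nodes of type $C_n$ satisfy

$$
N_{n-1}=b^{\,nH+1}N_n,\qquad n=1,\dots,J. \tag{4}
$$

They are chosen so that the clocks make up between 89% and 90% of the network. The other nodes are divided as evenly as possible among the suppliers.

The clocks take the lead one after another, each for about $H$ iterations. Until its turn, the supplier $S_n$ is kept alive by its private coordinate $E_n$. When $C_n$ leads, it takes over $E_{n-1}$ and switches the levels on $V_0,V_1$ in favour of $S_n$. Then $S_{n-1}$ is removed, although it is the better source of information on $U$. Each phase thus loses a constant factor on a fixed fraction of the coordinates. By (4), $J$ phases require $\ln N$ to be of order $LJ^2$.

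**Proposition 2.** *Under (3) and with $J\ge1$, such a network exists and gives $\ell\ge4\cdot10^{-8}J-\ln2$.*

*Proof.* See Appendix A3. ∎

*Proof of Theorem 1.* By (3), $\varrho\le e^{-2L/3}\le\min\{1,w^2\}$. The upper bound now follows from Theorem 2: use part (i) for $w\ge1/12$, and parts (ii) and (iii) otherwise.

For $w\le1$ we have $1/w\le\gamma\le2/w$, so Proposition 1 gives the lower bound. For $w\ge1$, Proposition 1 bounds $\ell_{\max}$ below by a positive absolute constant. This suffices while $\min\{m,\sqrt w\}$ is below any fixed constant, and Proposition 2 covers the larger values. ∎

## 6. Concluding remarks

Under (3) and for $w\le m^2$, the worst-case price of deleting nodes by weight has been determined up to absolute constants. The threshold should be measured against the initial weight $1/N$, and on a logarithmic scale. Dividing that weight by a fixed power of $N$ bounds the loss uniformly in the dimension, but does not eliminate it.

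The constants have not been optimized, and those of Scenario 3 are far too small to matter numerically. The examples are worst cases over all non-negative definite data and are not derived from a particular transport equation.

Several questions remain open. For $w>m^2$ the bounds do not match, because Scenario 3 spends one coordinate on each phase. The range of thresholds between $N^{-1}(2mK)^{-3}$ and $1/(m(N-1))$ is not covered. Finally, the analysis uses exact network-wide sums. It does not apply to the pairwise scheme of Patan and Kowalów (2018), in which these sums are replaced by running-consensus estimates.

## References

Chi, E.C. and Kolda, T.G. (2012). On tensors, sparsity, and nonnegative factorizations, *SIAM Journal on Matrix Analysis and Applications* **33**(4): 1272–1299.

Chu, C.-N. and Li, Y.-H. (2026). Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework, arXiv:2610.16335.

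Cohen, M.B., Cousins, B., Lee, Y.T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid, *Conference on Learning Theory*, arXiv:1905.11580.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures, *Statistics & Decisions*, Supplement Issue 1: 205–237.

Harman, R. (2014). Multiplicative methods for computing D-optimal stratified designs of experiments, *Journal of Statistical Planning and Inference* **146**: 82–94.

Harman, R. and Pronzato, L. (2007). Improvements on removing nonoptimal support points in D-optimum design algorithms, *Statistics & Probability Letters* **77**(1): 90–94.

Patan, M. and Kowalów, D. (2018). Distributed scheduling of measurements in a sensor network for parameter estimation of spatio-temporal systems, *International Journal of Applied Mathematics and Computer Science* **28**(1): 39–54.

Pázman, A. (1986). *Foundations of Optimum Experimental Design*, D. Reidel, Dordrecht.

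Pronzato, L. (2003). Removing non-optimal support points in D-optimum design algorithms, *Statistics & Probability Letters* **63**(3): 223–228.

Sagnol, G. and Pronzato, L. (2023). Fast screening rules for optimal design via quadratic lasso reformulation, arXiv:2310.08939.

Silvey, S.D., Titterington, D.M. and Torsney, B. (1978). An algorithm for optimal designs on a finite design space, *Communications in Statistics—Theory and Methods* **7**(14): 1379–1389.

Uciński, D. (2004). *Optimal Measurement Methods for Distributed Parameter System Identification*, CRC Press, Boca Raton, FL.

Yu, Y. (2010). Monotonic convergence of a general algorithm for computing optimal designs, *Annals of Statistics* **38**(3): 1593–1606.

Zhao, R. (2022). The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198 (revised 2026).

## Appendix

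### A1. Proof of Theorem 2

For positive definite $X$ and $Z$, the arithmetic–geometric mean inequality gives

$$
\Psi(X)-\Psi(Z)\le m\ln\frac{\operatorname{trace}[Z^{-1}X]}m\le\operatorname{trace}[Z^{-1}X]-m. \tag{A1}
$$

If $r<\tau$ and $(k,j)$ is active at iteration $\tau-1$, then (2) gives

$$
\prod_{s=r}^{\tau-1}\frac{\phi_{kj}^{(s)}}{\varsigma_k^{(s)}}=\frac{\tilde p_{kj}^{(\tau)}}{p_{kj}^{(r)}}. \tag{A2}
$$

**Lemma A1.** *A step without removals does not decrease $\Psi$. Under (3), for every $r$,*

$$
M_{r+1}\succeq\frac{M_r}{2m},\qquad \lim_{s\to\infty}\Psi(M_s)\ge\Psi(M_r)-m\varrho .
$$

*Proof.* Drop the iteration indices and let $\tilde M=\sum\tilde p_{kj}\Upsilon_{kj}$. By the Cauchy–Binet formula, $\det M$ is a polynomial in the weights with non-negative coefficients. Hence $\Psi$ is convex in the logarithms of the active weights. Its partial derivatives in these variables are $p_{kj}\phi_{kj}=\varsigma_k\tilde p_{kj}$. Therefore

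$$
\Psi(\tilde M)-\Psi(M)\ge\sum_{k,j}\varsigma_k\tilde p_{kj}\ln\frac{\tilde p_{kj}}{p_{kj}}\ge\sum_{k,j}\varsigma_k(\tilde p_{kj}-p_{kj})\ge0 .
$$

For $x\ne0$ we have $\phi_{kj}\ge x^{\mathsf T}\Upsilon_{kj}x/x^{\mathsf T}Mx$. The Cauchy–Schwarz inequality and $\sum p_{kj}\varsigma_k\le m$ then give

$$
x^{\mathsf T}\tilde Mx\ge\frac1{x^{\mathsf T}Mx}\sum_{k,j}\frac{p_{kj}}{\varsigma_k}\big(x^{\mathsf T}\Upsilon_{kj}x\big)^2\ge\frac{x^{\mathsf T}Mx}m .
$$

Suppose that $n$ pairs are removed in this step, and let $D$ be their contribution to $\tilde M$. Each of them has $\tilde p_{kj}<\delta\le p_{kj}$, so $\phi_{kj}<\varsigma_k$. Consequently,

$$
\operatorname{trace}[\tilde M^{-1}D]\le m\operatorname{trace}[M^{-1}D]\le m^2\delta\min\{n,N\}\le m^2e^{-L}\le\tfrac12 .
$$

Thus $\tilde M-D\succeq\tilde M/2$ and $\Psi(\tilde M-D)\ge\Psi(\tilde M)-2m^2\delta n$. At most $KN$ pairs are ever removed, and $2m^2\delta KN=m\varrho$. ∎

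**Lemma A2.** *Let $Q$ be the optimal FIM of a restricted problem whose pairs are all active at iteration $R-1$. Then*

$$
\sum_{s=0}^{R-1}\big(\Psi(Q)-\Psi(M_s)\big)\le m\ln N .
$$

*Proof.* The iteration is invariant under a common congruence of the data, so we may take $Q=I_m$. Let $[q_{kj}]$ be an optimal restricted design. On its support, $\operatorname{trace}\Upsilon_{kj}=\varsigma_k^Q$. Jensen's inequality in an eigenbasis of $M_s$ gives

$$
\varsigma_k^Q\ln\frac{\phi_{kj}^{(s)}}{\varsigma_k^Q}\ge-\operatorname{trace}[\Upsilon_{kj}\ln M_s].
$$

Multiply by $q_{kj}$ and sum. Then add $\sum_k\varsigma_k^Q\ln(\varsigma_k^Q/\varsigma_k^{(s)})\ge0$, which holds because both families sum to $m$. The result is

$$
\sum_{k,j}q_{kj}\varsigma_k^Q\ln\frac{\phi_{kj}^{(s)}}{\varsigma_k^{(s)}}\ge-\Psi(M_s).
$$

Sum over $s<R$, and use (A2) together with $\tilde p_{kj}^{(R)}\le1$. ∎

From now on, given $R\ge1$, let $Q$ be the optimal FIM for the pairs active at iteration $R$. Lemmas A1 and A2 imply

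$$
\ell\le\frac{\Psi(M^\star)-\Psi(Q)}m+\frac{\ln N}R+\varrho. \tag{A3}
$$

Moreover, $\operatorname{trace}[Q^{-1}M_R]\le m$ by (1), so

$$
Q\succeq M_R/m\succeq M_{R-1}/(2m^2). \tag{A4}
$$

The next inequality is due to Cohen *et al.* (2019, Lemma 3.4) in the rank-one case; see also Zhao (2022).

**Lemma A3.** *If $\bar X$ is the arithmetic mean of positive definite matrices $X_1,\dots,X_n$, and $0\ne\Upsilon\succeq0$, then*

$$
\operatorname{trace}[\bar X^{-1}\Upsilon]\le\prod_{i=1}^n\operatorname{trace}[X_i^{-1}\Upsilon]^{1/n}.
$$

*Proof.* By the Cauchy–Schwarz inequality,

$$
1/\operatorname{trace}[X^{-1}\Upsilon]=\min\big\{\operatorname{trace}[Y^{\mathsf T}XY]:\ \operatorname{trace}[Y^{\mathsf T}\Upsilon^{1/2}]=1\big\}.
$$

This is a concave function of $X$. Apply concavity and then the arithmetic–geometric mean inequality. ∎

In particular, suppose that $p_{kj}^{(r)}\ge\omega$ and that $(k,j)$ is removed at iteration $r+n$. Lemma A3 and (A2) give

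$$
\operatorname{trace}\Big[\Big(\sum_{s=r}^{r+n-1}M_s\Big)^{-1}\Upsilon_{kj}\Big]\le\frac1{n^2}\Big(\frac\delta\omega\Big)^{1/n}\sum_{s=r}^{r+n-1}\varsigma_k^{(s)}. \tag{A5}
$$

**Lemma A4.** *Let $\omega\ge\delta$, $\Gamma>0$ and $Z\succeq M_r/\Gamma$. Suppose that numbers $z_k\ge0$ satisfy $\operatorname{trace}[Z^{-1}\Upsilon_{kj}]\le z_k$ whenever $p_{kj}^{(r+1)}\ge\omega$. Then*

$$
\operatorname{trace}[Z^{-1}M_r]\le\sum_kz_k+\Gamma mN\omega .
$$

*Proof.* The pairs with $p_{kj}^{(r+1)}\ge\omega$ contribute at most $\sum_kz_k$. Any other pair contributes at most $\Gamma p_{kj}^{(r)}\phi_{kj}^{(r)}=\Gamma\varsigma_k^{(r)}\tilde p_{kj}^{(r+1)}\le\Gamma\varsigma_k^{(r)}\omega$. ∎

*Proof of (i).* Take $R=\lceil\sqrt{L\ln N}\rceil$ and $\omega=e^{-3L/4}/N$. For $0\le r\le R$, put

$$
Z_r=Q+\frac1L\sum_{s=r}^{R-1}M_s,\qquad
z_{kr}=\varsigma_k^Q+12\sum_{s=r}^{R-1}\frac{L\,\varsigma_k^{(s)}}{(L+s-r+1)^2}.
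$$

Since $\sum_{i\ge1}L/(L+i)^2\le1$, we have $\sum_kz_{kr}\le13m$. We claim that

$$
p_{kj}^{(r)}\ge\omega\quad\Longrightarrow\quad\operatorname{trace}[Z_r^{-1}\Upsilon_{kj}]\le z_{kr}. \tag{A6}
$$

If the pair is active at iteration $R$, this follows from $Z_r\succeq Q$ and (1). Otherwise it is removed at some iteration $r+n\le R$. Since $(1+x)^2e^{-x/4}\le12$ for $x\ge0$,

$$
\frac L{n^2}\,e^{-L/(4n)}\le\frac{12L}{(L+n)^2},
$$

and (A6) follows from (A5).

By Lemma A1 and (A4), $Z_{r+1}\succeq M_r/(2m^2L)$ for $r<R$. By (3),

$$
2m^2Le^{-3L/4}\le\tfrac12Le^{-L/12}\le3 .
$$

Lemma A4 therefore gives $\operatorname{trace}[Z_{r+1}^{-1}M_r]\le16m$. By concavity, $\Psi(Z_r)-\Psi(Z_{r+1})\le16m/L$. As $Z_R=Q$, summation yields

$$
\Psi(Z_0)-\Psi(Q)\le16mR/L\le32m\sqrt w .
$$

At $r=0$ every pair has weight $1/N\ge\omega$. Hence (A6) gives $\operatorname{trace}[Z_0^{-1}M^\star]\le13m$, and (A1) gives $\Psi(M^\star)-\Psi(Z_0)\le m\ln13$. Substituting into (A3) proves (i).

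*Proof of (ii).* Here $12\ln N\le L\le32m\ln N$. Take $R=\lfloor L/2\rfloor\ge L/3$ and $\omega=N^{-6}$, so that $\delta/\omega\le e^{-R}$. This time put

$$
Z_r=\frac1R\Big(rQ+\sum_{s=r}^{R-1}M_s\Big),\qquad
z_{kr}=\frac1R\Big(r\varsigma_k^Q+\sum_{s=r}^{R-1}\varsigma_k^{(s)}\Big).
$$

Then $\sum_kz_{kr}=m$. We claim that

$$
p_{kj}^{(r)}\ge\omega\quad\Longrightarrow\quad\operatorname{trace}[Z_r^{-1}\Upsilon_{kj}]\le N^{6/R}z_{kr}. \tag{A7}
$$

If the pair is active at iteration $R$, then Lemma A3, (1) and (A2) give

$$
\operatorname{trace}[Z_r^{-1}\Upsilon_{kj}]^R\le\frac{p_{kj}^{(R)}}{p_{kj}^{(r)}}\,(\varsigma_k^Q)^r\prod_{s=r}^{R-1}\varsigma_k^{(s)}\le N^6z_{kr}^R .
$$

If it is removed at iteration $r+n\le R$, then (A5) bounds the trace by $(R/n)^2e^{-R/n}z_{kr}\le z_{kr}$. This proves (A7).

As before, $Z_{r+1}\succeq M_r/(2m^2R)$. Lemma A4 gives $\operatorname{trace}[Z_{r+1}^{-1}M_r]\le m(1+\epsilon)$, where

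$$
\epsilon=N^{6/R}-1+2m^2RN^{-5}\le42w+330w .
$$

The first term is bounded using $6(\ln N)/R\le18w\le3/2$. The second is at most $m^2LN^{-5}\le1024\,w\,(\ln N)/N$, because $m\le N$ and $L\le32m\ln N$.

Let $\Delta_r=(\Psi(Z_r)-\Psi(Q))/m$. By (A1), $\operatorname{trace}[Z_{r+1}^{-1}Q]\ge m(1-\Delta_{r+1})$. Since $Z_r=Z_{r+1}+(M_r-Q)/R$, concavity gives

$$
\Delta_r\le\Big(1+\frac1R\Big)\Delta_{r+1}+\frac\epsilon R .
$$

As $\Delta_R=0$, we obtain $\Delta_0\le(e-1)\epsilon\le640w$. Finally, (A7) at $r=0$ and (A1) give $\Psi(M^\star)-\Psi(Z_0)\le18mw$. Now apply (A3), with $(\ln N)/R\le3w$.

*Proof of (iii).* Take $R=\lfloor L^2/(16m\ln N)\rfloor\ge L^2/(32m\ln N)$. Normalize $M^\star=I_m$, so that $\operatorname{trace}M_s\le m$. Let $g_s=-\Psi(M_s)\ge0$, let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $M_s$, and put $\kappa_s=\lambda_+/\lambda_-$.

The trace bound shows that $g_s$ is at least the sum of the non-negative terms $\lambda-1-\ln\lambda$ over all eigenvalues. Keeping two of these terms,

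$$
g_s\ge\lambda_++\lambda_--2-\ln(\lambda_+\lambda_-)\ge\ln\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}=\ln\cosh^2\Big(\frac{\ln\kappa_s}2\Big).
$$

Hence

$$
\sinh\big(\tfrac12\ln\kappa_s\big)\le\sqrt{g_s}\,e^{g_s/2}\le\sinh\big(\sqrt{g_s}+g_s/2\big),
$$

that is, $\ln\kappa_s\le2\sqrt{g_s}+g_s$.

Fix an optimal design. By (1), its support pairs satisfy $\phi_{kj}^{(s)}\ge\varsigma_k^\star/\lambda_+$, while $\varsigma_k^{(s)}\le\varsigma_k^\star/\lambda_-$. Suppose that these pairs are all active at iteration $\tau-1$, where $\tau\le R$. Lemma A2 gives $\sum_{s<\tau}g_s\le m\ln N$. By (A2) and the Cauchy–Schwarz inequality,

$$
-\ln\big(N\tilde p_{kj}^{(\tau)}\big)\le\sum_{s<\tau}\ln\kappa_s\le2\sqrt{\tau m\ln N}+m\ln N\le\frac L2+\frac L{32}<L .
$$

So they remain active at iteration $\tau$. By induction $Q=M^\star$, and (A3) proves (iii). ∎

### A2. Proof of Proposition 1

If $am\le1$, then $\mu=m$. Otherwise $\mu>1/(2a)$. In both cases

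$$
\max\{2,\min\{m,\gamma\}\}\le\mu\le1/a .
$$

The function $\beta$ is increasing and concave, with $\beta(0)=0$ and $\beta(1)=1$. Also $\mu a/16\le\eta\le1/4$. Direct calculation gives

$$
\frac{\operatorname{trace}[A(v)^{-1}A(u)]}{\operatorname{trace}[A(v)^{-1}]}=1-u\beta(v),\qquad 0\le u\le1,\quad 0\le v<1 .
$$

Let $n=N-2$. Let $\rho_r$ and $\chi_r$ be the tentative weights of a cluster node and of the last node, each divided by that of the node $I_m$. Initially $\rho_0=\chi_0=1$. Before any removal, $M_r$ is proportional to $A(v_r)$, where

$$
v_r=\frac{an\rho_r+(1+\eta)\chi_r}{1+n\rho_r+(1+\eta)\chi_r}\ge\frac{an\rho_r}{1+n\rho_r}.
$$

Writing $\beta_r=\beta(v_r)$, we have

$$
\rho_{r+1}=(1-a\beta_r)\rho_r,\qquad \chi_{r+1}=(1+\eta)(1-\beta_r)\chi_r .
$$

As long as $\rho_r>1/n$, we have $v_r\ge a/2$, and hence $\beta_r\ge2\eta$. Therefore

$$
(1+\eta)(1-\beta_r)\le(1-\beta_r)^{1/2}\le(1-a\beta_r)^{1/(2a)},
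$$

which gives $\chi_{r+1}\le\rho_{r+1}^{1/(2a)}\le1$. During this period every node other than the last has weight at least $\rho_r/(2+n\rho_r)>1/(3n)>\delta$, so none of them is removed.

Meanwhile $\rho_r$ decreases geometrically. Unless the last node is removed earlier, an iteration with $\rho_r\le1/n$ is reached. Since $n\ge\sqrt N$, the tentative weight of the last node is then at most

$$
n^{-1/(2a)}\le N^{-5\gamma/4}<\delta .
$$

Thus the last node is removed. All the other matrices have trace $m$, so $\lim\Psi(M_r)\le0$.

Now consider the design with weight $u=\eta/(6\mu)$ on the last node and $1-u$ on $I_m$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get

$$
\frac{\Psi(M^\star)}m\ge\frac1\mu\ln\big(1+u(\mu+\mu\eta-1)\big)+\frac{\mu-1}\mu\ln(1-u)\ge u\eta-3\mu u^2=\frac{\eta^2}{12\mu}.
$$

The right-hand side is at least $\mu/(76800\gamma^2)$, which proves the claim. ∎

### A3. Proof of Proposition 2

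*Existence.* By (4), the number of clock nodes is $BN_J$, where $B\le2b^{2HJ^2}$. Hence

$$
\ln(100B)\le10^7LJ^2\le\ln N .
$$

Taking $N_J=\lfloor0.9N/B\rfloor$ gives the required proportion. Since $J+1\le10^{-8}m$ and $N\ge m$, each supplier type receives at least $N/m$ nodes.

Let $x_n(r)$ and $y_n(r)$ be the total weights of the types $C_n$ and $S_n$, and let $x(r)=\sum_nx_n(r)$. Write $M_r[W]$ for the level of $M_r$ on $W$, and similarly for the other blocks. Write $\phi_r(X)=\operatorname{trace}[M_r^{-1}X]$. For $r<(J+1)H$, call $\nu(r)=\lfloor r/H\rfloor$ the *phase* of $r$.

*Step 1: Clocks do not lead too early and are not removed too early.* We prove by induction on $r$ that $x(r)\ge0.8$ and that all $C_j$ with $j\ge\nu(r)$ are active at iteration $r$. This is true for $r=0$. Suppose that it holds up to $r$, and put $n=\nu(r)$.

Since $C_{j+1}\preceq bC_j$, the ratio $x_{j+1}/x_j$ grows by at most the factor $b$ per step. For $j\ge n$, relation (4) gives $x_{j+1}(r)/x_j(r)\le b^{\,r-(j+1)H-1}\le b^{-2}$. Consequently,

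$$
x_j(r)\le b^{-2(j-n)}\quad(j>n),\qquad M_r[W]\le2b^n. \tag{A8}
$$

On $V_0$, $V_1$ and the $E_i$, the levels of $M_r$ are at least $x(r)\ge0.8$. These blocks therefore contribute at most $(8d+b(J+1))/0.8\le0.02\,d_W$ to $\phi_r(C_j)$. Together with (A8), this gives, for every $j$,

$$
b^j\le\frac{M_r[W]}{d_W}\,\phi_r(C_j)\le b^j+0.04\,b^{\nu(r)}. \tag{A9}
$$

For $j\ge n$ and $i<j$, it follows that $\phi_s(C_j)\ge\phi_s(C_i)$ at all iterations $s\le r$. So at iteration $r+1$, a node of type $C_j$ has at least the tentative weight of any node of an earlier clock type.

By the left inequality in (A9), the tentative weights of all clocks sum to at least $d_W/m\ge0.99$. The types after $C_n$ carry at most $\sum_{i\ge1}b^{-i}<0.01$ of this. Hence every node of type $C_j$ with $j\ge n$ has tentative weight at least $0.98/N>\delta$, and stays active. Removals discard at most $N\delta\le1/64$ in total weight, so $x(r+1)\ge0.8$. This completes the induction.

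*Step 2: The clock $C_n$ leads in the second half of phase $n$.* Let $(n+\frac12)H\le r<(n+1)H$ and $j<n$. By (4),

$$
\frac{N_j}{N_n}=b^{n-j}\prod_{s<r}b^{\,n-\max\{j,\nu(s)\}}.
$$

Therefore (A9) yields

$$
\frac{x_j(r)}{x_n(r)}\le b^{n-j}\prod_{s<r}\frac{b^j+0.04\,b^{\nu(s)}}{b^{\max\{j,\nu(s)\}}}.
$$

The factors with $\nu(s)\le j$ have product at most $e^{0.05H}$. Each remaining factor is at most $b^{-1}+0.04<e^{-3}$, and there are at least $(n-j)H/2$ of them. Thus

$$
x_j(r)\le(be^{-H})^{n-j}\le b^{-2(n-j)}.
$$

Combining this with (A8) and $x(r)\ge0.8$, we obtain

$$
\sum_{j\ne n}x_j(r)\le0.01,\qquad x_n(r)\ge0.79. \tag{A10}
$$

*Step 3: The supplier $S_n$ survives through phase $n$.* For $r<(n+1)H$, (A8) shows that the clocks contribute at most $2$ to $M_r[E_n]$. Hence $\phi_r(S_n)\ge4m/(2+4my_n(r))$. If $y_n(r)\ge1/(2m)$, the next tentative total weight of $S_n$ is at least

$$
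\frac{4y_n(r)}{2+4my_n(r)}\ge\frac1{2m}.
$$

Each of its nodes then has weight at least $1/(2mN)>\delta$. Since $y_n(0)\ge1/m$, induction gives

$$
y_n(r)\ge\frac1{2m}\qquad\text{for } r\le(n+1)H. \tag{A11}
$$

*Step 4: The supplier $S_{n-1}$ is removed by the end of phase $n$.* Let $1\le n\le J$, and consider the $H/2$ iterations of Step 2. Read the indices of $V$ modulo 2. By (A10),

$$
M_r[V_n]\le1.03,\qquad M_r[V_{n-1}]\ge3,\qquad M_r[E_{n-1}]\ge0.79\,b .
$$

So $V_n$ contributes at least $0.97d$ to $\phi_r(S_n)$. Since $d\ge m/2000$, the blocks $V_{n-1}$ and $E_{n-1}$ contribute at most $d/3+0.11d$ to $\phi_r(S_{n-1})$. The contributions of $U$ to the two sensitivities differ by the factor $a$. It follows that $\phi_r(S_{n-1})\le a\phi_r(S_n)-d/2$, and hence

$$
\ln\frac{\phi_r(S_{n-1})}{\phi_r(S_n)}\le a-1-\frac d{2\phi_r(S_n)}. \tag{A12}
$$

By (A2) and (A11), the geometric mean of $\phi_r(S_n)$ over these iterations is at most $m(2m)^{2/H}\le2m$. The arithmetic mean of $1/\phi_r(S_n)$ is therefore at least $1/(2m)$. Summing (A12) over these iterations gives at most

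$$
\frac H2\Big(10^{-4}-\frac1{8000}\Big)\le-2.5L .
$$

At the first of these iterations, $y_{n-1}/y_n\le2m$. If $S_{n-1}$ has not been removed earlier, its tentative total weight at iteration $(n+1)H$ is thus at most $2me^{-2.5L}$. It has at least $N/m$ nodes, so each has tentative weight at most $2m^2e^{-2.5L}/N<\delta$. Hence $S_{n-1}$ is removed.

*Step 5: The loss.* From iteration $(J+1)H$ on, no supplier other than $S_J$ is active, so $M_r[U]\le a^{-J}$. For large $r$, the matrix $(M_r+S_0)/2$ is the FIM of a design for the original problem. Its diagonal entries are at least half those of $M_r$, and on $U$ they are at least $a^J/2$ times those of $M_r$. Therefore

$$
\ell\ge\frac dm\,J\ln a-\ln2\ge4\cdot10^{-8}J-\ln2 ,
$$

which completes the proof. ∎
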